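\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}[lemma]{Definition}
\newtheorem*{cheeger}{Cheeger's lemma}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\eps}{\varepsilon}
\title{A short proof of the graph approximation to the Neumann spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of J. Lu's theorem that the Neumann eigenvalues and eigenfunctions of a compact Riemannian manifold with smooth boundary are approximated by those of volume-weighted proximity graphs with reflected edges. The proof smooths the double of the manifold at the scale of the edges. It gives a sharper eigenvalue estimate, whose constants depend only on the dimension and on bounds for the sectional curvature, the second fundamental form and the injectivity radius.
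\end{abstract}

\maketitle

\section{Introduction}

Spectral methods in data analysis replace a manifold by a graph built on finitely many of its points. They rest on the convergence of the spectrum of the graph Laplacian to that of the Laplace--Beltrami operator. For random points such convergence is known on closed manifolds \cite{BN,GGHS} and on manifolds with boundary \cite{PH}. A boundary makes the problem harder, because the usual graph Laplacian behaves like a first order operator near it \cite{BQWZ}.

For arbitrary nets in closed manifolds, convergence with an explicit rate is due to Burago, Ivanov and Kurylev \cite{BIK}. Lu \cite[Theorem 1]{Lu} extended their result to the Neumann problem by adding edges that reflect off the boundary. His proof studies reflected geodesics and their Jacobi fields, discards an exceptional set of directions, and controls the discarded part by $C^1$ estimates for eigenfunctions. Audet-Beaumont \cite{AB} recently obtained the same rate for a different graph on maximal separated sets, using anisotropic edge weights and $H^2$ estimates. Related results are those of Bhattacharya \cite{B} for the Dirichlet problem on manifolds with a product collar, and of Dias and Tewodrose \cite{DT} for averaging operators.

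The purpose of this paper is to give a simpler proof of Lu's theorem. It uses no reflected geodesics, no exceptional set and no elliptic estimates. The further results of \cite{Lu}, which concern another operator on spaces glued from several manifolds, are not considered here.

\begin{definition}\label{class}
For $K,i_0>0$, let $\mathcal M_n(K,i_0)$ be the class of compact Riemannian $n$-manifolds $(M,g)$ with smooth, possibly empty, boundary such that:
\begin{enumerate}
\item the sectional curvatures of $M$ and the principal curvatures of $\partial M$ lie in $[-K,K]$;
\item boundary normal coordinates identify $\{x:d(x,\partial M)<i_0\}$ with $\partial M\times[0,i_0)$;
\item at each interior point $x$, the map $\exp_x$ is a diffeomorphism on the open ball of radius $\min\{i_0,d(x,\partial M)\}$.
\end{enumerate}
Here $d$ is the Riemannian distance of $M$.
\end{definition}

The class $\mathcal M_n(K,K_2,D,i_0)$ of \cite{Lu} is smaller. It also requires bounds on the covariant derivative of the curvature, on the diameter and on the injectivity radius of $\partial M$.

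Fix $0<\eps\leqslant\rho/3$; this makes explicit the standing assumption $\eps\ll\rho$ of \cite{Lu}. Let $X=\{x_1,\dots,x_N\}$ be an $\eps$-net in $M$, and let $V_i\subset B_\eps(x_i)$ be measurable sets of volumes $\mu_i>0$ that partition $M$. We denote these data by $\Gamma=\Gamma(X,\mu,\rho)$.

\begin{definition}[\cite{Lu}]\label{laplacian}
The reflected distance is
$$\widetilde d(x,y)=\inf_{z\in\partial M}\big(d(x,z)+d(z,y)\big).$$
Let $a_{ij}\in\{0,1,2\}$ count how many of the two numbers $d(x_i,x_j)$, $\widetilde d(x_i,x_j)$ are less than $\rho$. The graph Laplacian is
\begin{equation}\label{graph}
\Delta_\Gamma u(x_i)=\frac{2}{\omega_\rho}\sum_j a_{ij}\mu_j\big(u(x_j)-u(x_i)\big),\qquad \omega_r=\frac{\nu_nr^{n+2}}{n+2},
\end{equation}
where $\nu_n$ is the volume of the Euclidean unit ball.
\end{definition}

We always identify a function $u$ on $X$ with the step function $\sum_iu(x_i)1_{V_i}$, so that such functions form a subspace $L^2(X)$ of $L^2(M)$. On this subspace $-\Delta_\Gamma$ is self-adjoint and nonnegative. Let $\lambda_0(\Gamma)\leqslant\dots\leqslant\lambda_{N-1}(\Gamma)$ be its eigenvalues, with orthonormal eigenvectors $u_0,\dots,u_{N-1}$. Let $\lambda_0(M)\leqslant\lambda_1(M)\leqslant\cdots$ be the Neumann eigenvalues of $M$, with orthonormal eigenfunctions $f_0,f_1,\dots$.

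\begin{theorem}\label{main}
Let $M\in\mathcal M_n(K,i_0)$, and let $\Gamma$ be as above, with $\eps\leqslant\rho/3$.
\begin{enumerate}
\item There are $c,C>0$, depending only on $n,K,i_0$, such that whenever $0\leqslant k\leqslant N-1$ and $\rho\big(1+\sqrt{\lambda_k(M)}\big)\leqslant c$,
$$|\lambda_k(\Gamma)-\lambda_k(M)|\leqslant C\Big(\rho+\frac\eps\rho+\rho\sqrt{\lambda_k(M)}\Big)\lambda_k(M).$$
\item Let $\lambda$ be a Neumann eigenvalue. Let $\Pi$ and $\Pi^\Gamma$ be the orthogonal projections of $L^2(M)$ onto its eigenspace and onto the span of $\{u_k:\lambda_k(M)=\lambda\}$. There are $c',C'>0$, depending only on $M$ and $\lambda$, such that whenever $\rho+\eps/\rho\leqslant c'$,
$$\|\Pi^\Gamma-\Pi\|\leqslant C'\sqrt{\rho+\eps/\rho}.$$
In particular, for each fixed $k$, the $L^2$ distance from $u_k$ to the eigenspace of $\lambda_k(M)$ tends to zero as $\rho+\eps/\rho\to0$.
\end{enumerate}
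\end{theorem}

\begin{remark}
The bound in \cite[Theorem 1]{Lu} is
$$C\Big(\rho+\frac\eps\rho+\rho\lambda_k(M)^{\frac n2+1}\Big)\lambda_k(M)+C\rho,$$
for $\rho$ below a threshold depending on $\lambda_k(M)$ and the class. Since $\sqrt\lambda\leqslant1+\lambda^{n/2+1}$, Theorem \ref{main} contains that theorem, and it removes the dependence on $K_2$ and $D$.
\end{remark}

\subsection*{Ideas of the proof}

The operator \eqref{graph} is the ordinary graph Laplacian of the double of $M$, acting on even functions. This was Lu's motivation for it. The difficulty is that the metric of the double is only Lipschitz across $\partial M$.

We avoid the geodesics of this metric by changing it. A relative change of size $O(\rho)$ is within the allowed error. Moreover, curvature enters the estimates for closed manifolds only after multiplication by $\rho^2$, so we can afford curvature as large as $1/\rho$. Near $\partial M$ the double has the metric $dt^2+g_{|t|}$, and we replace it by
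$$dt^2+g_{\tau(t)},$$
where $\tau$ is $|t|$ mollified at scale $\rho$. Each level set of the new metric is isometric to a level set of the old one, so the curvature can be read off from the Gauss, Codazzi and Riccati equations. This is an intrinsic form of the rounding of a double that Gromov and Lawson \cite{GL} used for scalar curvature. Using it at scale $\rho$ is the main point of the paper.

Two estimates on a smooth closed manifold remain, and they give Lemmas \ref{energy} and \ref{smoothing}. Both are due to Burago, Ivanov and Kurylev \cite[Lemma 3.3 and Section 5]{BIK}, as is the comparison of radii in Lemma \ref{sandwich}; we prove them in full. We also avoid the Poincar\'e inequality on the cells $V_i$ used in \cite{BIK,Lu}. Instead we extend the graph energy to all of $L^2(M)$ and note that this adds only very large eigenvalues. That step is in the spirit of \cite{BIK2,LBB}.

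The smooth double is constructed in Section 2, and Theorem \ref{main} is proved in Section 3.

\section{Manifolds with boundary}

From now on $M\in\mathcal M_n(K,i_0)$. The letters $c,C$ denote positive constants that depend only on $n,K,i_0$ and may change from line to line. We assume throughout that $\rho\leqslant c$. Besides Rauch's comparison theorem we use the following textbook fact; see \cite[Section 11.4]{P} or \cite[Section 4]{CGT}.

\begin{cheeger}
If a closed Riemannian $n$-manifold has $|\sec|\leqslant\Lambda$, and all its balls of radius $1$ have volume at least $v>0$, then its injectivity radius is at least a positive constant depending only on $n,\Lambda,v$.
\end{cheeger}

Small balls in $M$ satisfy
\begin{equation}\label{volume}
\vol\, B_s(x)\geqslant cs^n\qquad(x\in M,\ s\leqslant c).
\end{equation}
Indeed, moving $x$ along the inward normal if necessary, we find $x'$ with $d(x,x')\leqslant s/2\leqslant d(x',\partial M)$. Then $B_{s/2}(x')\subset B_s(x)$ is a normal ball, and Rauch's theorem bounds its volume from below.

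Let $W=M\cup\sigma M$ be the double of $M$, where $\sigma$ is the involution exchanging the two halves. In boundary normal coordinates $g=dt^2+g_t$, with $g_t$ a family of metrics on $\partial M$. The two collars form a neighborhood $\partial M\times(-i_0,i_0)$ that makes $W$ a smooth closed manifold. There the doubled metric is $\bar g=dt^2+g_{|t|}$. Its distance $\bar d$ satisfies
\begin{equation}\label{distance}
\bar d(x,y)=d(x,y),\qquad \bar d(x,\sigma y)=\widetilde d(x,y)\qquad(x,y\in M),
\end{equation}
because folding $W$ onto $M$ preserves the lengths of paths, and every path from $x$ to $\sigma y$ meets $\partial M$. If $\partial M=\emptyset$, then $W$ consists of two disjoint copies of $M$ and $\widetilde d=\infty$.

\begin{lemma}\label{double}
There is a smooth $\sigma$-invariant metric $h$ on $W$ such that
$$e^{-C\rho}\bar g\leqslant h\leqslant e^{C\rho}\bar g,\qquad |\sec_h|\leqslant C/\rho,\qquad \operatorname{inj}(W,h)>2\rho.$$
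\end{lemma}

\begin{proof}
Consider any metric of the form $dt^2+\gamma_t$. Its level sets have second fundamental form $A=\frac12\partial_t\gamma_t$ and shape operator $S=\gamma_t^{-1}A$. Its curvature tensor $R$ is determined by the Gauss, Codazzi and Riccati equations \cite[Section 3.2]{P}:
\begin{equation}\label{structure}
\begin{aligned}
R_{\mathrm{tan}}&=R^{\gamma_t}-A\wedge A,\\
R(Y,Z)\partial_t&=(\nabla^{\gamma_t}_YS)Z-(\nabla^{\gamma_t}_ZS)Y,\\
R(Y,\partial_t)\partial_t&=-(\partial_tS+S^2)Y.
\end{aligned}
\end{equation}
Here $Y,Z$ are tangent to a level set, $R_{\mathrm{tan}}$ is the restriction of $R$ to four such vectors, and $(A\wedge A)_{ijkl}=A_{il}A_{jk}-A_{ik}A_{jl}$. The coordinate derivative $\partial_tS$ equals $\nabla_{\partial_t}S$.

For the metric $g$, the last equation gives $|S_t|\leqslant K+\int_0^t(|S_s|^2+K)\,ds$ in the operator norm. Hence $|S_t|\leqslant K+1$ for $t\leqslant c$, and so
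\begin{equation}\label{levels}
g_s\leqslant e^{C|s-t|}g_t\qquad(0\leqslant s,t\leqslant c).
\end{equation}

Let $\tau$ be the convolution of $|t|$ with a standard even mollifier supported in $[-\rho,\rho]$. This smooth even function equals $|t|$ for $|t|\geqslant\rho$, lies in $(0,\rho]$ for $|t|\leqslant\rho$, and satisfies $|\tau'|\leqslant1$ and $|\tau''|\leqslant C/\rho$. Put
$$h=dt^2+g_{\tau(t)}\quad\text{on }\partial M\times(-i_0,i_0),\qquad h=\bar g\quad\text{elsewhere}.$$
This metric is smooth and $\sigma$-invariant, and \eqref{levels} gives the first assertion.

The level set of $h$ at height $t$ has metric $g_{\tau(t)}$ and shape operator $\tau'(t)S_{\tau(t)}$. Comparing \eqref{structure} for $h$ at $(z,t)$ with \eqref{structure} for $g$ at $(z,\tau(t))$, we get
\begin{align*}
R^h_{\mathrm{tan}}&=R^g_{\mathrm{tan}}+\big(1-(\tau')^2\big)A\wedge A,\\
R^h(Y,Z)\partial_t&=\tau'\,R^g(Y,Z)\partial_t,\\
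R^h(Y,\partial_t)\partial_t&=(\tau')^2R^g(Y,\partial_t)\partial_t-\tau''SY,
\end{align*}
where $A$ and $S$ are those of $g$. At these two points the metrics define the same inner product on $T_z\partial M\oplus\mathbb R$. Every term on the right is bounded by $C$, except for $\tau''S$, which is bounded by $C/\rho$. This proves the second assertion.

The rescaled metric $\rho^{-1}h$ therefore has $|\sec|\leqslant C$. Its unit balls have volume at least $c$, by the first assertion and \eqref{volume} with $s=\sqrt\rho/2$. Cheeger's lemma gives $\operatorname{inj}(W,h)\geqslant c\sqrt\rho$, which exceeds $2\rho$ when $\rho$ is small.
\end{proof}

From now on $\exp$ denotes the exponential map of $h$. By Lemma \ref{double} and Rauch's theorem, its Jacobian satisfies
\begin{equation}\label{jacobian}
|J_x(v)-1|\leqslant C\rho^{-1}|v|^2\leqslant C\rho\qquad(v\in T_xW,\ |v|\leqslant2\rho).
\end{equation}

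\begin{remark}
Condition (3) of Definition \ref{class} is used only for \eqref{volume}. One may instead impose it only where $d(x,\partial M)\geqslant i_0$, and assume $\operatorname{inj}(\partial M)\geqslant i_0$. Then \eqref{volume} holds near $\partial M$ by \eqref{levels}, since $g_0$ has bounded curvature. It extends over the rest of the collar by the Bishop--Gromov inequality, applied to a bounded number of interior balls along a normal geodesic. So Theorem \ref{main} holds under either convention for the injectivity radius.
\end{remark}

\section{Proof of Theorem \ref{main}}

Write $\lambda_k=\lambda_k(M)$ and $\delta=\rho+\eps/\rho\leqslant1$. The symbols $\|\cdot\|$, $dx$ and $dy$ refer to the $L^2$ norm and the volume of $(M,g)$. We identify functions on $M$ with even, that is $\sigma$-invariant, functions on $W$. By Lemma \ref{double},
\begin{equation}\label{norms}
\frac12\int_Wf^2\,d\vol_h=e^{O(\rho)}\|f\|^2,\qquad \frac12\int_W|df|_h^2\,d\vol_h=e^{O(\rho)}\|df\|^2.
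\end{equation}
The constant $\omega_r$ in \eqref{graph} arises from the Euclidean identities
\begin{equation}\label{moments}
\int_{|v|<r}\langle v,w\rangle^2\,dv=\omega_r|w|^2,\qquad \int_{|v|<r}(r^2-|v|^2)\,dv=2\omega_r.
\end{equation}

For $f\in L^2(M)$ define
$$Q(f)=\frac1{\omega_\rho}\sum_{i,j}a_{ij}\int_{V_i}\int_{V_j}|f(y)-f(x)|^2\,dy\,dx.$$
On $L^2(X)$ this is the graph energy: $Q(u)=\langle-\Delta_\Gamma u,u\rangle$. For $f\in L^2(W)$ define
$$e_rf(x)=\frac1{\omega_r}\int_{B^h_r(x)}|f(y)-f(x)|^2\,d\vol_h(y),\qquad E_r(f)=\frac12\int_We_rf\,d\vol_h,$$
where $B^h_r(x)$ is the open ball for the distance $d_h$ of $h$.

\begin{lemma}\label{sandwich}
There are $r_-,r_+\in[\rho/4,2\rho]$ such that for all $f\in L^2(M)$,
$$e^{-C\delta}E_{r_-}(f)\leqslant Q(f)\leqslant e^{C\delta}E_{r_+}(f).$$
\end{lemma}

\begin{proof}
By Lemma \ref{double}, $e^{-L\rho}\bar d\leqslant d_h\leqslant e^{L\rho}\bar d$ for some $L=L(n,K,i_0)$. Put $r_\pm=e^{\pm L\rho}(\rho\pm2\eps)$. Since $\eps\leqslant\rho/3$, these radii lie in $[\rho/4,2\rho]$, and $\omega_{r_\pm}=e^{O(\delta)}\omega_\rho$. For $x,y\in M$, let $b_r(x,y)$ count how many of the two points $y,\sigma y$ lie in $B_r^h(x)$. As $f$ is even,
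$$E_r(f)=\frac1{\omega_r}\int_M\int_Mb_r(x,y)|f(y)-f(x)|^2\,d\vol_h(y)\,d\vol_h(x).$$
By \eqref{distance} and the triangle inequality, $b_{r_-}\leqslant a_{ij}\leqslant b_{r_+}$ on $V_i\times V_j$. The lemma follows, because $d\vol_h(x)=e^{O(\rho)}dx$.
\end{proof}

\subsection*{Upper bound for $\lambda_k(\Gamma)$}

\begin{lemma}\label{energy}
For $f\in H^1(M)$ we have $Q(f)\leqslant e^{C\delta}\|df\|^2$.
\end{lemma}

\begin{proof}
Let $r=r_+$, and let $\Phi_s$ be the geodesic flow of $h$. It preserves the disc bundle $\mathcal B=\{v\in TW:|v|<r\}$ and its Liouville measure. For smooth $F$ on $W$ and $v\in T_xW$,
$$|F(\exp_xv)-F(x)|^2\leqslant\int_0^1|dF(\Phi_sv)|^2\,ds.$$
Integrating over $\mathcal B$ and using \eqref{jacobian} and \eqref{moments}, we obtain
$$2E_r(F)\leqslant\frac{1+C\rho}{\omega_r}\int_{\mathcal B}|dF(v)|^2=(1+C\rho)\int_W|dF|_h^2\,d\vol_h.$$
By density this holds for all $F\in H^1(W)$, and in particular for the even extension of $f$. Now apply Lemma \ref{sandwich} and \eqref{norms}.
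\end{proof}

\begin{lemma}\label{upper}
If $k\leqslant N-1$ and $\rho\sqrt{\lambda_k}\leqslant c$, then $\lambda_k(\Gamma)\leqslant e^{C\delta}\lambda_k$.
\end{lemma}

\begin{proof}
Choose a unit vector $f$ in the span of $f_0,\dots,f_k$ that is orthogonal to $u_0,\dots,u_{k-1}$. Write $f=u+w$, where $u\in L^2(X)$ and $w$ has mean zero on every $V_i$. When we expand the square in $Q(f)$, the cross terms vanish and we are left with
$$Q(f)=Q(u)+\sum_iD_i\int_{V_i}w^2\,dx,\qquad D_i=\frac2{\omega_\rho}\sum_ja_{ij}\mu_j.$$
The cells $V_j$ with $a_{ij}\geqslant1$ cover $B_{\rho-\eps}(x_i)$, so \eqref{volume} gives $D_i\geqslant c_1\rho^{-2}$ with $c_1=c_1(n,K,i_0)>0$. Also $u$ is orthogonal to $u_0,\dots,u_{k-1}$, so $Q(u)\geqslant\lambda_k(\Gamma)\|u\|^2$. Since $\|u\|^2+\|w\|^2=1$, Lemma \ref{energy} yields
$$\min\{\lambda_k(\Gamma),c_1\rho^{-2}\}\leqslant Q(f)\leqslant e^{C\delta}\lambda_k.$$
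If $c$ is small, the right side is less than $c_1\rho^{-2}$, so the minimum is $\lambda_k(\Gamma)$.
\end{proof}

\subsection*{Lower bound for $\lambda_k(\Gamma)$}

\begin{lemma}\label{smoothing}
There is a linear map $I:L^2(X)\to H^1(M)$ such that
$$\|Iu-u\|^2\leqslant C\rho^2Q(u),\qquad \|d(Iu)\|^2\leqslant e^{C\delta}Q(u).$$
\end{lemma}

\begin{proof}
Let $r=r_-$. In this proof gradients are taken in the variable $x$ with respect to $h$, and integrals over $W$ are taken in $y$ with respect to $\vol_h$. Put
$$\kappa(x,y)=\frac{\big(r^2-d_h(x,y)^2\big)_+}{2\omega_r},\qquad \theta(x)=\int_W\kappa(x,y),\qquad Iu(x)=\frac1{\theta(x)}\int_W\kappa(x,y)u(y).$$
The kernel is Lipschitz. Its gradient is $\omega_r^{-1}\exp_x^{-1}y$ if $d_h(x,y)<r$, and zero if $d_h(x,y)>r$. The sphere $\{y:d_h(x,y)=r\}$ has measure zero, so we may differentiate under the integral sign. From \eqref{jacobian}, \eqref{moments} and $\int_{|v|<r}v\,dv=0$ we get
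\begin{equation}\label{theta}
|\theta-1|\leqslant C\rho,\qquad |\nabla\theta(x)|=\frac1{\omega_r}\Big|\int_{|v|<r}v\,\big(J_x(v)-1\big)\,dv\Big|\leqslant C.
\end{equation}
Thus $Iu$ is Lipschitz. It is even, because $\sigma$ is an isometry of $h$.

Since $\kappa\leqslant r^2/(2\omega_r)$, Jensen's inequality gives
\begin{equation}\label{value}
|Iu(x)-u(x)|^2\leqslant\frac1{\theta(x)}\int_W\kappa(x,y)|u(y)-u(x)|^2\leqslant C\rho^2e_ru(x).
\end{equation}
Next we differentiate $\theta\,Iu=\int_W\kappa u$, then add and subtract $u(x)\nabla\theta(x)$:
$$\theta(x)\nabla Iu(x)=\int_W\big(u(y)-u(x)\big)\nabla\kappa(x,y)+\big(u(x)-Iu(x)\big)\nabla\theta(x).$$
For every unit vector $w\in T_xW$,
$$\int_W\langle\nabla\kappa(x,y),w\rangle^2=\frac1{\omega_r^2}\int_{|v|<r}\langle v,w\rangle^2J_x(v)\,dv\leqslant\frac{1+C\rho}{\omega_r}.$$
By the Cauchy--Schwarz inequality, the first term in $\theta\nabla Iu$ therefore has length at most $(1+C\rho)\sqrt{e_ru(x)}$. The second has length at most $C\rho\sqrt{e_ru(x)}$, by \eqref{theta} and \eqref{value}. Hence
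\begin{equation}\label{gradient}
|\nabla Iu(x)|^2\leqslant(1+C\rho)\,e_ru(x).
\end{equation}
To finish, integrate \eqref{value} and \eqref{gradient} in $x$, and apply \eqref{norms} and Lemma \ref{sandwich}.
\end{proof}

\begin{lemma}\label{lower}
If $k\leqslant N-1$ and $\rho\sqrt{\lambda_k}\leqslant c$, then $\lambda_k(\Gamma)\geqslant\big(1-C\delta-C\rho\sqrt{\lambda_k}\big)\lambda_k$.
\end{lemma}

\begin{proof}
Choose a unit vector $u$ in the span of $u_0,\dots,u_k$ such that $Iu$ is orthogonal to $f_0,\dots,f_{k-1}$. By Lemma \ref{upper}, $Q(u)\leqslant\lambda_k(\Gamma)\leqslant C\lambda_k$. Lemma \ref{smoothing} then gives $\|Iu\|\geqslant1-C\rho\sqrt{\lambda_k}>0$ and
\[
\big(1-C\rho\sqrt{\lambda_k}\big)^2\lambda_k\leqslant\lambda_k\|Iu\|^2\leqslant\|d(Iu)\|^2\leqslant e^{C\delta}\lambda_k(\Gamma).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Part (1) follows from Lemmas \ref{upper} and \ref{lower}.

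Part (2) is a standard trace argument. Fix $m\geqslant1$ with $\lambda_{m-1}<\lambda_m$, and let implied constants depend on $M$ and $m$. For small $\delta$ we have $N\geqslant m$, since $N$ balls of radius $\eps$ cover $M$. Let $\Pi_m$ and $\Pi_m^\Gamma$ be the orthogonal projections onto the spans of $f_0,\dots,f_{m-1}$ and of $u_0,\dots,u_{m-1}$. Expansion in eigenfunctions shows that every $f\in H^1(M)$ satisfies
$$\lambda_m\|f\|^2-\|df\|^2\leqslant\sum_{l<m}(\lambda_m-\lambda_l)\langle f,f_l\rangle^2.$$
Take $f=Iu_j$ with $j<m$. By Lemmas \ref{upper} and \ref{smoothing}, $\|f-u_j\|=O(\delta)$ and $\|df\|^2\leqslant\lambda_j+O(\delta)$. Therefore
$$\lambda_m-\lambda_j\leqslant\sum_{l<m}(\lambda_m-\lambda_l)\langle u_j,f_l\rangle^2+O(\delta).$$
Summing over $j<m$ gives
$$\sum_{l<m}(\lambda_m-\lambda_l)\big(1-\|\Pi_m^\Gamma f_l\|^2\big)\leqslant O(\delta).$$
Each term is nonnegative, and $\lambda_m-\lambda_l\geqslant\lambda_m-\lambda_{m-1}>0$. As both projections have rank $m$,
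$$\|\Pi_m^\Gamma-\Pi_m\|^2\leqslant\operatorname{tr}\big((\Pi_m^\Gamma-\Pi_m)^2\big)=2\sum_{l<m}\big(1-\|\Pi_m^\Gamma f_l\|^2\big)=O(\delta).$$
Finally, suppose that $\lambda_k=\lambda$ exactly for $p\leqslant k<q$. Then $\Pi=\Pi_q-\Pi_p$ and $\Pi^\Gamma=\Pi^\Gamma_q-\Pi^\Gamma_p$, where $\Pi_0=\Pi_0^\Gamma=0$. The last estimate, for $m=q$ and (if $p>0$) for $m=p$, proves (2).
\end{proof}

\end{document}
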